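# Sharp Identification by Mixed Bellman Residuals and the Exact Minimax Error of Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax methods for offline policy evaluation test Bellman residuals against critics. Biswas, Li and Zhu (2026) showed that a mixture of one-step and two-step residuals identifies the value function when all bounded critics are available, the residual is continuous, and the data have full support. We replace this qualitative statement by a sharp inequality. For a given value error, we compute the smallest signal that any dynamics can leave in the residuals of up to $T$ steps. State-dependent mixing weights are the dual variables of this problem. The inequality then determines the minimax sup-norm error over Hölder value functions, including its exact asymptotic constant, for every smoothness, dimension, discount factor, tuple length and bound on the importance ratios. No regularity of the transitions, rewards or policies is assumed. The constant is attained by a critic learned on a separate sample.

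## 1 Introduction

Offline reinforcement learning studies sequential decisions when new interaction is unavailable. Its basic statistical task is off-policy evaluation (OPE), in which the value of a target policy is estimated from the logs of a behavior policy.

Minimax methods solve this task by making the Bellman residual nearly orthogonal to a class of critics (Uehara et al., 2020). Biswas, Li and Zhu (2026) combine them with a mixed residual and a learned critic. Their Theorem 3.1 states that a continuous mixed residual that is orthogonal to all bounded critics forces $V=V^\pi$ under full support. It does not quantify how visible a given value error is, and their finite-sample result bounds the fitting objective rather than the value error.

Quantitative results usually restrict the dynamics. Linear analyses require an invertible moment matrix (Amortila et al., 2026), and the multi-step theory of Duan and Wainwright (2022) is on-policy. The closest nonparametric result is that of Chen and Qi (2022). They obtain the sup-norm rate $(\log n/n)^{\beta/(2\beta+d)}$ for Hölder $Q$-functions, up to constants, under conditions that include a bounded transition density. Zhao and Lai (2023) assume Lipschitz rewards and transition densities. Maran et al. (2024) assume a simulator and a Bellman operator that preserves smoothness. Exact sup-norm constants are classical in regression (Korostelev, 1993; Donoho, 1994a; Bertin, 2004), but we know of none for policy evaluation.

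This paper has two main results. First, we prove an identification inequality that holds for all dynamics and cannot be improved (Theorem 3.1). Second, we show that it yields the exact minimax error when only the value function is smooth (Theorem 3.2). We also give a finite-sample value-error bound with finitely many critics, and we determine how the minimax constant depends on the horizon, the tuple length and the policy overlap.

## 2 Background and Notation

Consider a Markov decision process (MDP) with discount factor $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. The pair $(R_t,S_{t+1})$ is drawn from an unknown kernel given $(S_t,A_t)$, so rewards may be random. We observe $n$ independent tuples
$$O=(S_0,A_0,R_0,\dots,S_{T-1},A_{T-1},R_{T-1},S_T),$$
with $S_0\sim\mu_b$ and actions drawn from $\pi_b$. The fitting tuples of Biswas et al. (2026) have $T=2$. The target is $V^\pi(s)=\mathbb E_\pi[\sum_t\gamma^tR_t\mid S_0=s]$.

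**Assumption 1 (Bounded rewards).** $|R_t|\le R_{\max}$.

**Assumption 2 (Policy overlap).** The ratios $\rho_t=\pi(A_t|S_t)/\pi_b(A_t|S_t)$ exist, are known, and are at most $\bar\rho$, where $\bar\rho\ge1$.

Both assumptions hold throughout. Put $W_0=1$ and $W_t=\rho_0\cdots\rho_{t-1}$, so that $\mathbb E[W_t|S_0]=1$ and $\mathbb E[W_t^2|S_0]\le\bar\rho^{\,t}$. Let $Pf(s)=\mathbb E_\pi[f(S_1)|S_0=s]$, and let $\mathcal T_\pi$ be the Bellman operator. For a bounded $V$ with error $f=V-V^\pi$, the $k$-step residual is
$$\delta_V^{(k)}=\mathcal T_\pi^kV-V=\gamma^kP^kf-f. \tag{2.1}$$
We write $D_f$ for the smallest closed interval containing $0$ and the range of $f$.

## 3 Methodology

We begin with a duality for mixed residuals and derive the identification theorem from it. We then construct the critic and, in Section 3.4, the optimal estimator.

### 3.1 Mixed Bellman Residual

For $\alpha$ in the probability simplex $\Delta_T$, let $\delta_V^\alpha=\sum_{k=1}^T\alpha_k\delta_V^{(k)}$ and $\gamma_\alpha=\sum_k\alpha_k\gamma^k$. Given $S_0$, an unbiased estimate of $\delta_V^{(k)}(S_0)$ is
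$$\tilde r_k(V)=\sum_{t<k}\gamma^tW_{t+1}\{R_t+\gamma V(S_{t+1})-V(S_t)\}.$$
At $V=V^\pi$ the summands are martingale differences. Suppose that
$$\mathbb E_\pi[\{R_0+\gamma V^\pi(S_1)-V^\pi(S_0)\}^2\mid S_0=s]\le\sigma^2\quad\text{for all }s. \tag{3.1}$$
Then every $a\in\mathbb R^T$, with tail sums $a_{>t}=\sum_{k>t}a_k$, satisfies
$$\mathbb E\Big[\Big\{\sum_ka_k\tilde r_k(V^\pi)\Big\}^2\Bigm|S_0\Big]\le\sigma^2v(a),\qquad v(a)=\sum_{t=0}^{T-1}\bar\rho^{\,t+1}\gamma^{2t}a_{>t}^2. \tag{3.2}$$

If $f(s)=y$, then (2.1) gives $|\delta_V^\alpha(s)|\ge\operatorname{dist}(y,\gamma_\alpha D_f)$ whatever the dynamics. For a compact interval $D\ni0$ and $y\in D$, we therefore define the best guaranteed signal-to-noise ratio
$$\Psi_D(y)=\max_{\alpha\in\Delta_T}\frac{\operatorname{dist}(y,\gamma_\alpha D)^2}{v(\alpha)}.$$

**Proposition 3.1 (Duality).** *For every $y_0\in D$,*
$$\Psi_D(y_0)=\min_{y_1,\dots,y_T\in D}\ \sum_{t=0}^{T-1}\frac{(y_t-\gamma y_{t+1})^2}{\bar\rho^{\,t+1}}. \tag{3.3}$$
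*Moreover, some real multiple $c=c(y_0)$ of an element of $\Delta_T$ satisfies*
$$\|c\|_1\le|y_0|,\qquad v(c)=\Psi_D(y_0)\le\sum_kc_k(y_0-\gamma^ky_k)\quad\text{for all }y_1,\dots,y_T\in D. \tag{3.4}$$

The proof is in Appendix A. The right side of (3.3) is the smallest cost at which the dynamics can hide an error $y_0$ for $T$ steps. The left side shows that a convex mixture of residuals always detects this much.

### 3.2 Minimax Formulation

For a bounded measurable critic $a:\mathcal S\to\mathbb R^T$ and $S\sim\mu_b$, define
$$\mathcal L(V,a)=\mathbb E\sum_ka_k(S)\delta_V^{(k)}(S).$$
The loss of Biswas et al. (2026) is the case $a=h\alpha$, with a scalar critic $h$ and a constant mixing weight $\alpha$.

**Theorem 3.1 (Sharp Identification).** *Let $V$ be bounded and measurable, $f=V-V^\pi$, and $\alpha\in\Delta_T$.*

*(i) In every MDP,*
$$\sup_{\mathbb Ev(a(S))\le1}\mathcal L(V,a)^2\ \ge\ \mathbb E\,\Psi_{D_f}(f(S)),$$
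$$\sup_{\mathbb Eh(S)^2\le1}\mathcal L(V,h\alpha)^2\ =\ \mathbb E\,\delta_V^\alpha(S)^2\ \ge\ \mathbb E\operatorname{dist}(f(S),\gamma_\alpha D_f)^2.$$

*(ii) Suppose that $\mathcal S$ is a connected metric space, $\mu_b$ has no atoms, and $f$ is continuous and vanishes somewhere. In both inequalities, the right side is the infimum of the left side over all MDPs with bounded rewards and value function $V-f$.*

*(iii) Suppose that $\mu_b$ has full support and that either $f$ or $\delta_V^\alpha$ is continuous. If $\mathcal L(V,\mathbf 1_U\alpha)=0$ for every $U$ in a base of the topology, then $V=V^\pi$.*

Parts (i) and (iii) contain the identification theorem of Biswas et al. (2026). Part (iii) also covers discontinuous residuals, which can arise from threshold policies or contact dynamics. Part (ii) shows that the bounds are exact for each such error function separately. The proof is in Appendix B.

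**Finitely Many Critics.** Theorem 3.1 locates the guaranteed signal near the peaks of $|f|$, which suggests indicator critics. Partition $\mathcal S$ into cells $B_1,\dots,B_m$, each of mass at least $\mu_{\min}>0$. Let $\widehat{\mathbb E}_j$ denote the average over tuples with $S_0\in B_j$, with empty averages set to zero. For a value class $\mathcal V$, let
$$\widehat V_\alpha\in\arg\min_{V\in\mathcal V}\max_j|\widehat{\mathbb E}_jr_\alpha(V)|,\qquad r_\alpha(V)=\sum_k\alpha_k\Big\{\sum_{t<k}\gamma^tW_{t+1}R_t+\gamma^kW_kV(S_k)\Big\}-V(S_0). \tag{3.5}$$

Put $\kappa=1-\gamma_\alpha$. Call $f$ *resolved* if $f$ or $-f$ is at least $(1-\kappa/2)\|f\|_\infty$ throughout some cell. Let $\omega$ be the supremum of $\|f\|_\infty$ over unresolved $f\in\mathcal V-\mathcal V$, or zero if there are none.

**Proposition 3.2 (Finite-Sample Value Error).** *Let $B\ge R_{\max}+\|V^\pi\|_\infty$ be a uniform bound on $\mathcal V$. Put $\ell=\log(5m/\delta)$ and $w(\alpha)=\sum_{t<T}\bar\rho^{\,t+1}\gamma^t\alpha_{>t}$. For a universal constant $C$, with probability at least $1-\delta$,*
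$$\|\widehat V_\alpha-V^\pi\|_\infty\le\omega+\frac C\kappa\bigg\{\inf_{V\in\mathcal V}\|V-V^\pi\|_\infty+B\sqrt{\frac{v(\alpha)\ell}{n\mu_{\min}}}+B\frac{w(\alpha)\ell}{n\mu_{\min}}\bigg\}.$$

The proof, in Appendix C, uses the sup-norm stability of cell averages, as do Gordon (1995) and Xie and Jiang (2021).

For example, take a bounded linear class with finitely many continuous features on a compact metric space, and suppose $\mu_b$ has full support. The unit sphere of the span is equicontinuous, so one sufficiently fine partition gives $\omega=0$. Under realizability the value error is then $O(n^{-1/2})$ in probability, uniformly over all dynamics and without a rank or completeness condition.

### 3.3 Adaptive Critic Representation

From now on $\mathcal S$ is the torus $\mathbb R^d/\mathbb Z^d$, and functions on it are viewed as periodic functions on $\mathbb R^d$. For $\beta>0$, put $q=\lceil\beta\rceil-1$, $\bar\beta=\min(\beta,2)$, and
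$$[f]_\beta=\max_{|\iota|=q}\ \sup_{x\ne x'}\frac{|\partial^\iota f(x)-\partial^\iota f(x')|}{|x-x'|^{\beta-q}}.$$

**Assumption 3 (Smooth value function).** $[V^\pi]_\beta\le L$.

**Assumption 4 (Support and noise).** The law $\mu_b$ has a density that is at least $p_0$, and (3.1) holds.

Fix $L>0$, $0<p_0\le1$ and $0<\sigma\le R_{\max}$. Let $\mathcal M$ be the class of all MDPs, policies and initial laws satisfying Assumptions 1–4. Estimators may use the policies and the constants defining $\mathcal M$. Transitions in $\mathcal M$ can be deterministic and discontinuous, and the target occupancy need not have a density. We take
$$\mathcal V=\{V:[V]_\beta\le L,\ \|V\|_\infty\le HR_{\max}\},$$
which is convex, symmetric, and compact in the supremum norm. All minimizers below are chosen measurably.

**Sample Splitting.** Let $\lambda=\log n$. We set aside a pilot sample and a critic sample, each of $\lfloor n/\lambda\rfloor$ tuples, and use the rest for fitting. The pilot $\widetilde V$ is the estimator (3.5) on the pilot sample, with $\alpha=(1,0,\dots,0)$ and cubes of side $1/\lceil n^{1/(2\beta+d)}\rceil$.

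For the other two samples we use $m=b^{-d}$ smaller cubes $B_j$, with centers $x_j$ and side
$$b=1/\lceil n^{1/(2\beta+d)}e^{\sqrt\lambda}\rceil.$$
Put $N=np_0b^d$. The critic sample predicts the future of every function $f$ through
$$(\widehat Zf)_{jk}=\widehat{\mathbb E}_j^{\rm crit}[f(S_0)-\gamma^kW_kf(S_k)].$$
Fix an evaluation law $\nu$ and a confidence parameter $u>0$, and write $\nu(f)=\int f\,d\nu$. The critic $\widehat a\in\mathbb R^{m\times T}$ minimizes
$$\Phi(a)=\sup_{f\in\mathcal V}|\nu(f)-\langle a,\widehat Zf\rangle|+\sigma\Big\{\frac{2u}N\sum_jv(a_j)\Big\}^{1/2}\quad\text{subject to }\sum_{j,k}|a_{jk}|\le\lambda. \tag{3.6}$$
Each cube thus receives its own weights on the $T$ residuals.

Balancing worst-case bias against noise in this way comes from optimal recovery (Donoho, 1994b). Related weights appear in Uehara et al. (2020) and, together with a pilot estimate, in Hirshberg and Wager (2021). The new step is to bound the optimal value of (3.6) sharply for all dynamics, using Proposition 3.1.

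### 3.4 Estimation

We estimate the policy value $\nu(V^\pi)$ by
$$\widehat J(\nu,u)=\sum_{j,k}\widehat a_{jk}\big\{(\widehat Z\widetilde V)_{jk}+\widehat{\mathbb E}_j^{\rm fit}\,\tilde r_k(\widetilde V)\big\}.$$
With $\nu_j$ the point mass at $x_j$, we estimate the value function by
$$\widehat V(s)=\widetilde V(s)-\widetilde V(x_j)+\widehat J\big(\nu_j,\log m+\sqrt\lambda\big),\qquad s\in B_j.$$

The error is governed by the smallest identification signal of a normalized error function,
$$\mathcal I=\inf\Big\{\int_{\mathbb R^d}\Psi_{D_g}(g(x))\,dx:\ g\text{ compactly supported},\ \|g\|_\infty=1,\ [g]_\beta\le1\Big\}.$$
Define
$$\varepsilon_n(u)=L^{\frac d{2\beta+d}}\Big(\frac{2\sigma^2u}{np_0\mathcal I}\Big)^{\frac\beta{2\beta+d}},\qquad u_n=\frac{d\log n}{2\beta+d}.$$

**Theorem 3.2 (Exact Minimax Error).** *Fix the constants defining $\mathcal M$ and any $\eta\in(0,1)$. The infima below range over all estimators.*

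*(i) As $n\to\infty$,*
$$\sup_{\mathcal M}\mathbb P\{\|\widehat V-V^\pi\|_\infty>(1+\eta)\varepsilon_n(u_n)\}\to0,$$
$$\inf_{\check V}\sup_{\mathcal M}\mathbb P\{\|\check V-V^\pi\|_\infty\ge(1-\eta)\varepsilon_n(u_n)\}\to1.$$

*(ii) For every fixed $u>0$ and every state $s$,*
$$\limsup_n\ \sup_{\nu}\sup_{\mathcal M}\mathbb P\{|\widehat J(\nu,u)-\nu(V^\pi)|>(1+\eta)\varepsilon_n(u)\}\le2e^{-u},$$
$$\liminf_n\ \inf_{\check J}\sup_{\mathcal M}\mathbb P\{|\check J-V^\pi(s)|\ge(1-\eta)\varepsilon_n(u)\}\ge\tfrac12e^{-u-\sqrt{2u}}.$$

The proof is in Appendix E. Part (ii) removes the logarithm for policy values, and its two exponents agree to first order as $u\to\infty$. The lower bounds hold even if the transition kernel is revealed, so learning the dynamics costs nothing in the minimax constant.

The next result, proved in Appendix F, gives the size of that constant.

**Proposition 3.3 (Horizon and Overlap).** *Let $K=\min\{T,\ H,\ \bar\rho/(\bar\rho-1)\}$, where $1/0=\infty$. Up to positive factors depending only on $\beta$ and $d$,*
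$$\frac1{\mathcal I}\asymp\bar\rho\,\frac{H^2}K\Big(\frac HK\Big)^{d/\bar\beta}.$$
*If $\beta\le1$, then exactly $\mathcal I=\int\Psi_{[0,1]}\big((1-|x|^\beta)_+\big)\,dx$.*

## 4 Examples

**Sample Size.** By Theorem 3.2(i), the number of tuples needed for uniform accuracy $\varepsilon$ is, as $\varepsilon\to0$,
$$(1+o(1))\,\frac{2d\sigma^2}{\beta p_0\mathcal I}\,L^{d/\beta}\varepsilon^{-2-d/\beta}\log(1/\varepsilon).$$
With single transitions, the horizon enters as $H^{2+d/\min(\beta,2)}$. Smoothness beyond two derivatives improves the exponent of $\varepsilon$ but not that of $H$. Longer tuples improve the order until $T$ reaches $\min\{H,\bar\rho/(\bar\rho-1)\}$.

**Choice of the Mixing Weight.** Let $T=2$ and write the weights as $(1-\alpha,\alpha)$. At a state where the error is a fraction $y$ of its positive peak,
$$\Psi_{[0,1]}(y)=\max_{0\le\alpha\le1}\frac{\{y-\gamma+\alpha\gamma(1-\gamma)\}_+^2}{\bar\rho(1+\alpha^2\gamma^2\bar\rho)}.$$
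Differentiation gives the maximizer $\alpha=1$ for $\gamma^2<y\le\gamma$, and
$$\alpha=\min\Big\{1,\frac{1-\gamma}{\gamma\bar\rho\,(y-\gamma)}\Big\}\quad\text{for }y>\gamma.$$
A strict mixture is therefore optimal near the peak whenever $\gamma\bar\rho>1$. This effect needs no misspecification of the value class.

**Value of the Second Transition.** Let $\beta\le1$ and $c_{\beta,d}=\int(1-|x|^\beta)_+^2dx$. For $T=1$, Proposition 3.3 gives $\mathcal I=c_{\beta,d}(1-\gamma)^{2+d/\beta}/\bar\rho$. With $d=\bar\rho=p_0=1$ and $\gamma\to0$, this recovers the regression constant of Korostelev (1993). Using a constant weight in the integral for $T=2$ gives
$$\frac{\mathcal I_{T=2}}{\mathcal I_{T=1}}\ge\max_{0\le\alpha\le1}\frac{(1+\alpha\gamma)^{2+d/\beta}}{1+\alpha^2\gamma^2\bar\rho}>1.$$
Every procedure that uses only the first transition of each tuple asymptotically needs at least this factor more tuples in the worst case. The factor grows exponentially in $d$. It exceeds $400$ when $\beta=1$, $d=10$, $\gamma=0.9$ and $\bar\rho=5$.

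## 5 Conclusion

Mixed Bellman residuals describe exactly how well a value error can be detected under arbitrary dynamics. A learned critic converts this description into an estimator with the exact minimax constant.

The optimality theorem assumes independent tuples, known importance ratios, known smoothness and a state space without boundary. Its lower bound uses deterministic transitions and noisy rewards, so smaller constants may be possible for regular dynamics. We have not studied the computational cost of (3.6).

## References

Amortila, P., Huang, A., Krishnamurthy, A. and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.

Amortila, P., Jiang, N. and Xie, T. (2020). A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075.

Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* 10, 873–888.

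Biswas, A., Li, Y. and Zhu, R. (2026). Offline policy evaluation via mixed Bellman residuals and adaptive critic representations. arXiv:2609.33186.

Chen, X. and Qi, Z. (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

Donoho, D. L. (1994a). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields* 99, 145–170.

Donoho, D. L. (1994b). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Duan, Y. and Wainwright, M. J. (2022). Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.

Gordon, G. J. (1995). Stable function approximation in dynamic programming. *ICML*.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

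Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teoriya Veroyatnostei i ee Primeneniya* 38, 875–882.

Maran, D., Metelli, A. M., Papini, M. and Restelli, M. (2024). Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. arXiv:2405.06363.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

Zhao, P. and Lai, L. (2023). Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490.

## Appendix A. Proof of Proposition 3.1

Write $\operatorname{cost}(y_0,\dots,y_T)$ for the sum in (3.3), and put $x_k=y_0-\gamma^ky_k$. Telescoping gives
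$$a^\top x=\sum_{t<T}\gamma^ta_{>t}(y_t-\gamma y_{t+1}).$$
The map from $a$ to its tail sums is invertible, so $v(a)=a^\top\Sigma a$ for a positive definite $\Sigma$. By the Cauchy–Schwarz inequality and its equality case,
$$\operatorname{cost}(y_0,\dots,y_T)=\sup_{v(a)\le1}(a^\top x)^2=x^\top\Sigma^{-1}x. \tag{A.1}$$

By reflection we may assume $y_0\ge0$. Let $M=\max D$, let $\alpha$ attain $\Psi_D(y_0)$, and put
$$z=(y_0-\gamma_\alpha M)_+,\qquad c=z\alpha/v(\alpha).$$
Then $v(c)=z^2/v(\alpha)=\Psi_D(y_0)$, and $\|c\|_1\le y_0$ because $v(\alpha)\ge1$. If all $y_k\le M$, then $c^\top x\ge z(y_0-\gamma_\alpha M)/v(\alpha)=\Psi_D(y_0)$. This proves (3.4). Together with (A.1), it shows that the cost is at least $\Psi_D(y_0)$.

For the converse, minimize the cost subject only to $y_k\le M$. Equivalently, minimize $x^\top\Sigma^{-1}x$ subject to $x_k\ge x_k^\circ:=y_0-\gamma^kM$. At the minimizer, the optimality conditions say that $a=\Sigma^{-1}x$ is nonnegative and $a^\top x=a^\top x^\circ$. The minimum is therefore $v(a)=a^\top x^\circ$. If $a=0$, it is zero. Otherwise, with $\alpha=a/\|a\|_1$, it equals
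$$\frac{(a^\top x^\circ)^2}{v(a)}=\frac{(y_0-\gamma_\alpha M)_+^2}{v(\alpha)}\le\Psi_D(y_0).$$
Finally, replace each $y_k$ by its positive part. This puts it in $[0,M]\subset D$ and does not increase any $|y_t-\gamma y_{t+1}|$. ∎

We record three consequences of the definition of $\Psi_D$. It vanishes at $0$. It satisfies $\Psi_D(ty)\le\Psi_D(y)$ for $t\in[0,1]$. It is 2-Lipschitz when $D\subset[-1,1]$.

## Appendix B. Proof of Theorem 3.1

We first realize optimal paths by a single time-homogeneous map. Hiding an error by letting it grow by $1/\gamma$ along transitions is a familiar device (Amortila et al., 2020). The lemma allows us to optimize over all such paths.

**Lemma B.1.** *Let $X$ be a connected metric space with a nonzero finite measure $\mu$ that has no atoms. Let $f:X\to\mathbb R$ be bounded and continuous, with a zero. Let $G:D_f^{T+1}\to\mathbb R$ be continuous, and put $G_*(y_0)=\min_{y_1,\dots,y_T\in D_f}G(y_0,\dots,y_T)$. Then, over measurable maps $F:X\to X$,*
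$$\inf_F\int G\big(f(s),f(Fs),\dots,f(F^Ts)\big)\,d\mu=\int G_*(f(s))\,d\mu.$$

*Proof.* The inequality $\ge$ is immediate. Given $\eta>0$, choose $\tau>0$ such that moving each argument by at most $\tau$ changes $G$, and hence $G_*$, by at most $\eta$. Split $D_f$ into finitely many intervals of length at most $\tau$. In the $l$-th interval choose a point $y_0^l$ and a minimizing path $y_1^l,\dots,y_T^l$.

By connectedness, the range of $f$ is dense in $D_f$ and every nonempty open subset of $X$ is infinite. We can therefore choose distinct points $s_t^l$, $1\le t\le T$, with $|f(s_t^l)-y_t^l|<\tau$.

Set $F(s_t^l)=s_{t+1}^l$ for $t<T$, and $F(s_T^l)=s_T^l$. Send every other $s$ to $s_1^l$, where $l$ is the interval containing $f(s)$. Outside a finite set, the integrand is at most $G_*(f(s))+2\eta$. ∎

*Part (i).* Put $y_k=P^kf(s)\in D_f$. By (2.1), the vector of residuals at $s$ is $-x(s)$, in the notation of Appendix A. By Cauchy–Schwarz and (A.1), the first supremum equals
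$$\mathbb E[x(S)^\top\Sigma^{-1}x(S)]=\mathbb E\operatorname{cost}\big(f(S),Pf(S),\dots,P^Tf(S)\big).$$
Proposition 3.1 gives the first inequality. The second supremum equals $\mathbb E\,\delta_V^\alpha(S)^2$, and $\delta_V^\alpha(s)+f(s)\in\gamma_\alpha D_f$. This gives the second inequality.

*Part (ii).* Given $F$, let every action move $s$ to $Fs$ with reward $(V-f)(s)-\gamma(V-f)(Fs)$. The value function is $V-f$, and $P^kf=f\circ F^k$. Apply Lemma B.1 first with $G=\operatorname{cost}$ and then with $G=(y_0-\sum_k\alpha_k\gamma^ky_k)^2$. The corresponding functions $G_*$ are $\Psi_{D_f}$ and $\operatorname{dist}(\cdot,\gamma_\alpha D_f)^2$.

*Part (iii).* Suppose $f\ne0$. By symmetry assume $\sup f=\|f\|_\infty$, and choose $s$ with $f(s)>\gamma_\alpha\|f\|_\infty$. We have $\delta_V^\alpha\le\gamma_\alpha\|f\|_\infty-f$ everywhere. Either continuity hypothesis therefore makes $\delta_V^\alpha$ negative on a basic neighborhood $U$ of $s$. Since $\mu_b(U)>0$, we get $\mathcal L(V,\mathbf 1_U\alpha)<0$. ∎

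## Appendix C. Proof of Proposition 3.2

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $M$ and with total variance at most $s^2$, exceeds $s\sqrt{2u}+2Mu/3$ in absolute value with probability at most $2e^{-u}$.

Put $G=\sum_k\alpha_k\gamma^kW_k$. Telescoping gives
$$r_\alpha(V^\pi)=\sum_{t<T}\gamma^t\alpha_{>t}W_t\big[\rho_t\{R_t+\gamma V^\pi(S_{t+1})\}-V^\pi(S_t)\big],$$
$$G-\gamma_\alpha=\sum_{t<T}\Big(\sum_{k>t}\alpha_k\gamma^k\Big)W_t(\rho_t-1).$$
Given $S_0$, both are sums of martingale differences. Their variances are at most $B^2v(\alpha)$ and $v(\alpha)$. Their absolute values are at most $2Bw(\alpha)$ and $w(\alpha)$. Let
$$\epsilon=3\bigg\{\sqrt{\frac{v(\alpha)\ell}{n\mu_{\min}}}+\frac{w(\alpha)\ell}{n\mu_{\min}}\bigg\}.$$

If $\epsilon>\kappa/4$, the claim follows from $\|\widehat V_\alpha-V^\pi\|_\infty\le2B$. Otherwise $n\mu_{\min}\ge8\ell$. By the Chernoff bound, a given cell then has fewer than $n\mu_{\min}/2$ tuples with probability at most $e^{-\ell}$. Condition on the cell memberships and apply Bernstein's inequality twice in each cell. With total probability at least $1-5me^{-\ell}=1-\delta$, for all $j$,
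$$|\widehat{\mathbb E}_jr_\alpha(V^\pi)|\le B\epsilon,\qquad\widehat{\mathbb E}_jG\le\gamma_\alpha+\epsilon\le1-3\kappa/4.$$

For any $V,V'$ with difference $f=V-V'$,
$$r_\alpha(V)-r_\alpha(V')=\sum_k\alpha_k\gamma^kW_kf(S_k)-f(S_0). \tag{C.1}$$
Take $V^\circ\in\mathcal V$ and put $z=\|V^\circ-V^\pi\|_\infty$. By (C.1), the objective in (3.5) is at most $B\epsilon+2z$ at $V^\circ$, and hence also at $\widehat V_\alpha$.

Let $f=\widehat V_\alpha-V^\circ$. If $f$ is unresolved, then $\|f\|_\infty\le\omega$. If it is resolved by cell $j$, averaging (C.1) over that cell gives
$$2(B\epsilon+2z)\ge(1-\kappa/2)\|f\|_\infty-(1-3\kappa/4)\|f\|_\infty=\kappa\|f\|_\infty/4.$$
Thus $\|\widehat V_\alpha-V^\pi\|_\infty\le z+\omega+8(B\epsilon+2z)/\kappa$. Taking the infimum over $V^\circ$ finishes the proof. ∎

## Appendix D. Properties of Hölder Functions

The following facts are standard. Constants in this appendix depend only on $\beta$ and $d$.

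**Lemma D.1.** *Let $g:\mathbb R^d\to\mathbb R$ satisfy $\|g\|_\infty\le1$ and $[g]_\beta\le1$.*

*(a) All derivatives of order at most $q$ are bounded by $C$, and $|g(x)-g(x')|\le C|x-x'|^{\min(\beta,1)}$.*

*(b) If $g(x_0)=1$, then $g(x)\ge1-C|x-x_0|^{\bar\beta}$.*

*(c) Let $\Lambda\ge1$. If $\chi$ takes values in $[0,1]$ and its derivatives of orders $1,\dots,q+1$ are bounded by $C/\Lambda$, then $[\chi g]_\beta\le1+C'\Lambda^{-(\beta-q)}$.*

*(d) If $g$ has compact support, then any sum of translates of $\pm g$ whose supports are at least $C$ apart has seminorm at most $1$.*

*Proof.* (a) The Taylor polynomial of degree $q$ at any point is bounded by a constant on the unit ball around that point. All norms on such polynomials are equivalent, so its coefficients are bounded. The modulus of continuity follows.

(b) For $\beta\le1$ this is the definition. For $\beta>1$ we have $\nabla g(x_0)=0$, and $\nabla g$ is Hölder of order $\bar\beta-1$ with constant $C$.

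(c) For $|\iota|=q$, expand $\partial^\iota(\chi g)$ by the Leibniz rule. Over a distance $r$, the term $\chi\,\partial^\iota g$ changes by at most
$$r^{\beta-q}+C\min(1,r/\Lambda)\le\big(1+C\Lambda^{-(\beta-q)}\big)r^{\beta-q}.$$
By (a), each other term has supremum norm and Lipschitz constant $O(1/\Lambda)$.

(d) For points in two different supports, use the bound in (a) and the separation. Any other pair of points involves at most one translate. ∎

If $\|f\|_\infty\le z$ and $[f]_\beta\le L'$, the lemma applies to $f(hx)/z$ with $h=(z/L')^{1/\beta}$. For $f\in\mathcal V-\mathcal V$, take $z=\|f\|_\infty$ and $L'=2L$. By (b), the cube of side $b$ containing a maximizer of $|f|$ resolves $f$ once $C(b/h)^{\bar\beta}\le\kappa/2$. For a partition into such cubes we therefore have
$$\omega\le CL\big(b\,\kappa^{-1/\bar\beta}\big)^\beta. \tag{D.1}$$

## Appendix E. Proof of Theorem 3.2

We use $0<\mathcal I<\infty$, which is proved independently in Appendix F. Constants may depend on the parameters of $\mathcal M$. All $o(\cdot)$ terms are uniform over $\mathcal M$, over $\nu$, and over $u\in[u_0,\lambda]$ for a fixed $u_0>0$.

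Put $\tau_n=n^{-\beta/(2\beta+d)}$. Then $N=\tau_n^{-2}n^{-o(1)}$ and $\varepsilon_n(u)\ge c\tau_n$. For $\varepsilon=\varepsilon_n(u)$ and $h=(\varepsilon/L)^{1/\beta}$,
$$np_0\,\mathcal I\,\varepsilon^2h^d=2\sigma^2u,\qquad h\to0,\qquad b/h\to0. \tag{E.1}$$

### E.1 Upper bounds

**Step 1: a good event.** Put $\tilde f=\widetilde V-V^\pi$ and
$$(Zf)_{jk}=\mathbb E[f(S_0)-\gamma^kP^kf(S_0)\mid S_0\in B_j].$$
With probability $1-o(1)$, the following hold for all $j$ and $k$:

1. $\|\tilde f\|_\infty\le C\lambda\tau_n$.
2. Cube $j$ contains at least $N/(3\lambda)$ critic tuples and at least $(1-o(1))N$ fitting tuples.
3. $\widehat{\mathbb E}_j^{\rm crit}W_k=1+o(1)$.
4. $|(\widehat Z\tilde f-Z\tilde f)_{jk}|\le C\lambda\|\tilde f\|_\infty/\sqrt N$.

The first follows from Proposition 3.2 with $\delta=1/n$ and from (D.1). The second follows from the Chernoff bound. The last two follow from Hoeffding's inequality, conditionally on the pilot sample and the cube memberships. The union bounds involve only polynomially many events. The good event does not depend on $\nu$ or $u$.

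**Step 2: the value of the critic problem.** We claim that, on the good event,
$$\Phi(\widehat a)\le(1+o(1))\,\varepsilon_n(u). \tag{E.2}$$
Write $\operatorname{pen}(a)$ for the second term in (3.6). Since $\mathcal V$ is symmetric, $\Phi(a)=\sup_{f\in\mathcal V}\Phi(a,f)$, where
$$\Phi(a,f)=\nu(f)-\langle a,\widehat Zf\rangle+\operatorname{pen}(a).$$
This function is continuous, convex in $a$ and affine in $f$, and both variables range over compact convex sets. The minimum and maximum can therefore be exchanged (Sion, 1958). It suffices to find a good feasible $a$ for each $f\in\mathcal V$ separately.

Let $\varepsilon$ and $h$ be as in (E.1). If $\|f\|_\infty\le\varepsilon$, take $a=0$. Otherwise put $g(x)=f(hx)/\|f\|_\infty$ and $D=D_g$. Then $\|g\|_\infty=1$, $[g]_\beta\le1$, and $g$ has period $1/h$ in every coordinate.

We first localize the signal. Fix $\eta'\in(0,1/2)$. Choose a maximizer $x_+$ and a minimizer $x_-$ of $g$ whose coordinates differ by at most $1/(2h)$. Fix a smooth $\chi_0:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\chi_0(0)=1$, and set
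$$\chi(x)=1-\prod_\pm\big\{1-\chi_0((x-x_\pm)/\Lambda)\big\}.$$
The function $\chi g$ is supported in the union $U$ of the balls of radius $\Lambda$ around $x_\pm$. It has norm one, and $D_{\chi g}=D$. By Lemma D.1(c), dilating it by the factor $(1+C\Lambda^{-(\beta-q)})^{1/\beta}$ makes it admissible in the definition of $\mathcal I$. Hence, for a fixed large $\Lambda=\Lambda(\eta',\beta,d)$,
$$\int_U\Psi_D(g)\ge\int\Psi_D(\chi g)\ge(1-\eta')\mathcal I.$$

We next discretize. For large $n$, the set $hU$ projects injectively to the torus. Let $\mathcal C$ index the cubes that meet its image, so that $(b/h)^d|\mathcal C|\le C\Lambda^d$. Put $y_j=f(x_j)/\|f\|_\infty$. By Lemma D.1(a) and (E.1), $f/\|f\|_\infty$ varies by $o(1)$ on each cube, uniformly in $f$. Since $\Psi_D$ is 2-Lipschitz, for large $n$,
$$\Gamma:=(b/h)^d\sum_{j\in\mathcal C}\Psi_D(y_j)\ge(1-2\eta')\mathcal I.$$

The weights $W_k$ are nonnegative and have cube averages $1+o(1)$. Thus
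$$(\widehat Zf)_{jk}/\|f\|_\infty=y_j-\gamma^ky_{jk}+o(1),$$
where $y_{jk}\in D$ is the $W_k$-weighted average of $f(S_k)/\|f\|_\infty$ over the critic tuples of cube $j$. With $c(\cdot)$ from Proposition 3.1, define
$$a_j=\frac{(b/h)^d\,c(y_j)}{(1-\eta')\Gamma}\quad(j\in\mathcal C),\qquad a_j=0\quad(j\notin\mathcal C).$$
The sum $\sum_{j,k}|a_{jk}|$ is bounded independently of $n$ and $f$, so $a$ is feasible for large $n$. By (3.4),
$$\langle a,\widehat Zf\rangle\ge\|f\|_\infty\frac{\Gamma-o(1)}{(1-\eta')\Gamma}\ge\|f\|_\infty\ge\nu(f).$$
By (3.4) and (E.1),
$$\operatorname{pen}(a)^2=\frac{2\sigma^2u}{np_0h^d(1-\eta')^2\Gamma}\le\frac{\varepsilon^2}{(1-\eta')^2(1-2\eta')}.$$
Since $\eta'$ is arbitrary, (E.2) follows.

**Step 3: the estimation error.** Condition on the pilot sample, the critic sample and the cube memberships of the fitting sample. These determine the good event, which we assume. The conditional mean of $\widehat{\mathbb E}_j^{\rm fit}\tilde r_k(\widetilde V)$ is $-(Z\tilde f)_{jk}$. Therefore
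$$\widehat J(\nu,u)-\nu(V^\pi)=\big\{\langle\widehat a,\widehat ZV^\pi\rangle-\nu(V^\pi)\big\}+\langle\widehat a,\widehat Z\tilde f-Z\tilde f\rangle+\zeta,$$
where $\zeta$ is a sum of independent centered terms, each bounded by $C\lambda/N$.

The term in braces is bounded in absolute value by the first term of $\Phi(\widehat a)$, because $V^\pi\in\mathcal V$. By Step 1, the second term is $O(\lambda^3\tau_n/\sqrt N)=o(\tau_n)$.

For $\zeta$, note that $|\tilde r_k(\widetilde V)-\tilde r_k(V^\pi)|\le C\|\tilde f\|_\infty=o(1)$ and $\|\widehat a_j\|_1^2\le Cv(\widehat a_j)$. Then (3.2) gives
$$\operatorname{Var}\zeta\le(1+o(1))\frac{\sigma^2}N\sum_jv(\widehat a_j).$$
By Bernstein's inequality, with conditional probability at least $1-2e^{-u}$,
$$|\zeta|\le(1+o(1))\operatorname{pen}(\widehat a)+Cu\lambda/N.$$
The last term is $o(\tau_n)$. With (E.2), we obtain $|\widehat J(\nu,u)-\nu(V^\pi)|\le(1+o(1))\varepsilon_n(u)$. This proves the upper bound in (ii).

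For (i), take $u=\log m+\sqrt\lambda=(1+o(1))u_n$. The bound then holds at all $m$ centers, except with probability $2e^{-\sqrt\lambda}+o(1)$. For $s\in B_j$,
$$\widehat V(s)-V^\pi(s)=\{\widehat J(\nu_j,u)-V^\pi(x_j)\}+\{\tilde f(s)-\tilde f(x_j)\}.$$
We have $\|\tilde f\|_\infty\le C\lambda\tau_n$ and $[\tilde f]_\beta\le2L$. The rescaled Lemma D.1(a) bounds the last difference by $C\lambda\tau_ne^{-\min(\beta,1)\sqrt\lambda}=o(\tau_n)$. This proves the upper bound in (i).

### E.2 Lower bounds

We use independent signed bumps, as in Korostelev (1993), and give each bump the dynamics of Lemma B.1.

**Step 1: the models.** Choose $g$ admissible for $\mathcal I$ with $\int\Psi_{D_g}(g)<(1-\eta)^{-d/\beta}\mathcal I$. After a translation and a change of sign, $g(0)=1$. Let $X$ be an open cube centered at $0$ that contains the support of $g$ with the margin required by Lemma D.1(d). By Lemma B.1 and Proposition 3.1, some $F:X\to X$ satisfies
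$$\int_X\sum_{t<T}\bar\rho^{\,-t-1}\{g(F^tx)-\gamma g(F^{t+1}x)\}^2dx\le(1-\eta)^{-d/\beta}\mathcal I. \tag{E.3}$$

Now put $\varepsilon=(1-\eta)\varepsilon_n(u)$ and $h=(\varepsilon/L)^{1/\beta}$. Let $\mu_b$ have density $p_0$ where the first coordinate lies in $(0,1/2)$, and density $2-p_0$ elsewhere. In the first region place $m'\asymp h^{-d}$ disjoint cubes $z_l+hX$. For $\xi\in\{-1,1\}^{m'}$, define on the torus
$$V_\xi(s)=\varepsilon\sum_l\xi_l\,g((s-z_l)/h).$$
Lemma D.1(d) gives $[V_\xi]_\beta\le L$.

Let $\bar F(z_l+hx)=z_l+hF(x)$ inside the cubes and $\bar F(s)=s$ outside them. Fix a state $s^\circ$ outside the cubes. There are two actions:

- Action 1 moves $s$ to $\bar Fs$. It pays $\pm\sigma$, with mean $V_\xi(s)-\gamma V_\xi(\bar Fs)$.
- Action 0 moves $s$ to $s^\circ$ and pays zero.

The mean reward is at most $2\varepsilon$ in absolute value, so the model is well defined for large $n$. The target policy always takes action 1. The behavior policy takes it with probability $1/\bar\rho$.

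The function $V_\xi$ solves the Bellman equation, so $V^\pi=V_\xi$. The quantity squared in (3.1) is the centered reward, whose variance is at most $\sigma^2$. All these models therefore belong to $\mathcal M$.

**Step 2: information about one sign.** The law of the states and actions does not depend on $\xi$. Given them, the rewards are independent. The sign $\xi_l$ affects only the rewards of action 1 in cube $l$. Write their means as $\sigma\xi_l\theta_i$, where $|\theta_i|\le2\varepsilon/\sigma$, and put $Q_l=\sum_i\theta_i^2$.

A tuple produces such a reward at time $t$ exactly when it starts in cube $l$ and $A_0=\dots=A_t=1$. By (E.3) and the definition of $\varepsilon_n(u)$,
$$\mathbb EQ_l\le np_0h^d\frac{\varepsilon^2}{\sigma^2}(1-\eta)^{-d/\beta}\mathcal I=2(1-\eta)^2u.$$
The tuples contribute independent amounts in $[0,C\varepsilon^2]$ to $Q_l$, so $\operatorname{Var}Q_l\le C\varepsilon^2u$. Bernstein's inequality gives
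$$\mathbb P\{\max_lQ_l>2(1-\eta)u\}\le2m'e^{-cu/\varepsilon^2}\to0,$$
where $c>0$ depends on $\eta$. Put $u'=(1-\eta/2)u$. Since $\max_i|\theta_i|\to0$, with probability $1-o(1)$ every cube satisfies
$$Q_l':=\sum_i\operatorname{artanh}^2\theta_i\le2u'.$$

Condition on states and actions for which this holds. Let $p_\pm$ be the laws of the normalized rewards $x_i\in\{-1,1\}$ of cube $l$ under $\xi_l=\pm1$. With $x$ uniform on the sign vectors,
$$\sum_x\min\{p_+(x),p_-(x)\}=\prod_i\sqrt{1-\theta_i^2}\ \ \mathbb E\exp\Big(-\Big|\sum_ix_i\operatorname{artanh}\theta_i\Big|\Big)\ge e^{-Q_l'/2-\sqrt{Q_l'}}.$$
The inequality uses Jensen's inequality, the identity $\sqrt{1-\theta^2}=1/\cosh(\operatorname{artanh}\theta)$, and $\cosh t\le e^{t^2/2}$. Under a uniform prior, the Bayes error for $\xi_l$ is therefore at least
$$p=\tfrac12e^{-u'-\sqrt{2u'}}.$$

**Step 3: conclusion.** An estimate of $V_\xi(z_l)=\varepsilon\xi_l$ with error below $\varepsilon$ reveals $\xi_l$. For (ii), translate the construction so that $z_1=s$, and use $u'\le u$.

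For (i), take $u=u_n$. Under the uniform prior, the signs are independent given the data, and different cubes use conditionally independent rewards. All signs are thus recovered with probability at most $(1-p)^{m'}+o(1)$. Here
$$m'=e^{(1-o(1))u_n},\qquad p=e^{-(1-\eta/2+o(1))u_n}.$$
Hence $m'p\to\infty$, and the probability of recovery tends to zero. ∎

## Appendix F. Proof of Proposition 3.3

Constants in this appendix depend only on $\beta$ and $d$.

**Lower bound on $\mathcal I$.** Let $\alpha$ put all its mass on $k=\lfloor K\rfloor\ge K/2$. Since $(k-1)(\bar\rho-1)\le1$, we have $v(\alpha)\le k\bar\rho^{\,k}\le ek\bar\rho$. Since $k\le H$, we have
$$\kappa=1-\gamma^k\ge1-e^{-k/H}\ge k/(2H).$$
Let $g$ be admissible, with $g(0)=1$ without loss of generality. By Lemma D.1(b), $g\ge1-\kappa/2$ on a ball of radius $c\kappa^{1/\bar\beta}$. On that ball $\Psi_{D_g}(g)\ge\kappa^2/\{4v(\alpha)\}$. Therefore
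$$\mathcal I\ge\frac c{\bar\rho K}\Big(\frac KH\Big)^{2+d/\bar\beta}.$$

**Upper bound on $\mathcal I$.** For $y\in(0,1]$, let $j\ge0$ be the integer with $\gamma^{j+1}<y\le\gamma^j$. Then $H(1-y)<j+1$. In (3.3), take $y_t=y\gamma^{-t}$ for $t\le j$ and $y_t=\gamma^{t-j}y_j$ afterwards. The first $j$ steps cost nothing, so
$$\Psi_{[0,1]}(y)\le\mathbf 1\{j<T\}\,\bar\rho^{\,-j-1}(1-\gamma^2)^2\sum_{t<T}(\gamma^2/\bar\rho)^t\le\frac{4K}{\bar\rho H^2}\,\mathbf 1\{j<T\}\,\bar\rho^{\,-j}.$$
We claim that $\mathbf 1\{j<T\}\bar\rho^{\,-j}\le\exp\{1-H(1-y)/K\}$. There are three cases.

- If $K=H$, the right side is at least one.
- If $K=T$, the right side is at least one whenever $j<T$.
- If $K=\bar\rho/(\bar\rho-1)$, use $\bar\rho^{\,-j}=(1-1/K)^j\le e^{-j/K}$ and $j>H(1-y)-1$.

Take $\chi_0$ as in Appendix E and put $g(x)=\chi_0(x/\Lambda)(1-|x/\Lambda|^{\bar\beta})$. The function $\chi_0(x)(1-|x|^{\bar\beta})$ has finite seminorm, so $g$ is admissible for some $\Lambda=\Lambda(\beta,d)$. We have $D_g=[0,1]$, and $1-g(x)\ge|x/\Lambda|^{\bar\beta}$ on the support of $g$. Hence
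$$\mathcal I\le\frac{4eK}{\bar\rho H^2}\int\exp\Big(-\frac HK|x/\Lambda|^{\bar\beta}\Big)dx=\frac{CK}{\bar\rho H^2}\Big(\frac KH\Big)^{d/\bar\beta}.$$

**The case $\beta\le1$.** Every admissible $g$ with $g(0)=1$ satisfies $g(x)\ge1-|x|^\beta$. On $[0,1]$, the function $\Psi_{D_g}$ equals $\Psi_{[0,1]}$ and is nondecreasing. The admissible function $(1-|x|^\beta)_+$ therefore attains the infimum. ∎
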